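# Learning the Complexity of a Weakly Noisy Quantum State without Learning the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many copies of an unknown $n$-qubit lattice state are needed to decide whether it comes from a weakly noisy circuit of constant depth $d$ or has complexity larger than $R$. Earlier tests reconstruct the state, which takes $\Omega(n)$ copies. We prove that the answer is $n^{\Theta(1/\log R)}$ in every lattice dimension, for $R$ ranging from a constant to well beyond $\mathrm{polylog}\,n$. Thus, for every $\delta>0$, a polynomial-time algorithm certifies constant complexity from $n^\delta$ copies. A variant certifies membership in the trivial phase, at polylogarithmic range, from $\mathrm{polylog}\,n$ copies. We also show that a large gap between $d$ and $R$ is necessary: without it, almost linearly many copies are needed.

## 1 Introduction

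The circuit complexity of a state measures the resources needed to prepare it. On a lattice, low depth is also the usual definition of the trivial phase of matter. A laboratory that wants to measure this quantity has only copies of the state, and those copies are noisy.

Wu, Wu, Song, Yuan and Wang [1] posed this problem for *weakly noisy* states, whose error rate is $O(1/n)$, and sought its optimal sample complexity. Their stated upper bound is cubic in $n$, while their lower bound does not grow with $n$. Other complexity tests [2, 3] also use polynomially many copies, and learning the whole state takes $\tilde O(n)$ copies at constant depth [4].

All these methods gather enough data to determine the state. That needs $\Omega(n)$ copies even for product states, because $N$ copies leave an infidelity of order $1/N$ on each qubit [5]. Yet productness can be tested with a constant number of copies [6]. This leads to our question: *can the complexity of an entangled state be learned from far fewer copies than the state itself?*

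We show that it can, and we determine the trade-off. If $N$ copies are needed to separate depth $d$ from complexity above $R$, then
$$\log N\cdot\log R=\Theta(\log n).$$
This is Theorem 1. Theorem 2 gives the test with polylogarithmically many copies. Theorem 3 shows that almost all of the saving disappears unless $R$ is exponential in a power of $d$.

The algorithm first learns crude local inversions, which turn each neighbourhood into a dilute gas of excitations. In a shallow state, an annulus free of excitations isolates its interior, and the interior is then pure to an accuracy far better than that of the inversion. Swap tests check this purity without identifying the interior state. Conversely, any state that passes is nearly fixed by a local process that rapidly forgets its input. That process is a preparation circuit. The algorithm certifies that it exists but never finds it.

## 2 Theoretical Background

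The qubits occupy a $D$-dimensional cubic grid with $n$ sites. Distances are $\ell_\infty$, and $S^{+k}$ is the set of sites within distance $k$ of $S$. We write $\psi=|\psi\rangle\langle\psi|$, and $\|\cdot\|$ is the operator or Euclidean norm. The parameters $D\ge1$, $a>0$ and $\epsilon\in(0,1)$ are fixed, and $n$ is large. The depth $d\ge4$ is fixed, except in Lemma 1 and Theorem 3.

A depth-$d$ circuit has $d$ layers of disjoint one-qubit or nearest-neighbour gates, in any layout. In its output on $|0^n\rangle$, sets at pairwise distance greater than $2d$ have a product marginal.

**Definition 1 (Weakly noisy state).** A weakly noisy state of depth $d$ is the output of a depth-$d$ circuit in which, after each layer, each qubit independently suffers a Pauli error with probability at most $p=a/(nd)$. The error distributions may vary with the location.

We use three published results.

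**Fact 1 (Product test [6]).** There is a universal $c>0$ with the following property. Suppose a multipartite pure state has fidelity at most $1-\delta$ with every product state. Then swap tests on all parts of two copies give some antisymmetric outcome with probability at least $c\delta$.

**Fact 2 (Sign patterns [7]).** A list of $k$ real polynomials of degree at most $g$ in $v\le k$ variables takes at most $(8egk/v)^v$ sign patterns in $\{-,0,+\}^k$.

**Fact 3 (Classical shadows [8]).** With probability $0.99$, $O(\delta^{-2}\log n)$ copies determine all marginals on balls of a fixed radius to trace-norm error $\delta$. Likewise, $O(\delta^{-2}\log k)$ copies determine the overlaps with $k$ given pure states to error $\delta$.

## 3 Problem Statement

Let $\mathcal S(R)$ be the set of states prepared by $R$ layers of disjoint two-qubit gates, with up to $R$ ancillas per site. Gates act within a site or between neighbouring sites, and the ancillas are discarded at the end. No state has overlap larger than $\|\rho\|$ with $\rho$, which suggests the following definition.

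**Definition 2 (Complexity).** $C_\epsilon(\rho)$ is the least $R$ such that some $\sigma\in\mathcal S(R)$ satisfies $\mathrm{Tr}(\rho\sigma)\ge(1-\epsilon)\|\rho\|$.

**Task 1 (Complexity prediction).** Given copies of an arbitrary state $\rho$, do the following with probability at least $2/3$.

1. **(Completeness)** Return `True` if $\rho$ is a weakly noisy state of depth $d$.
2. **(Soundness)** Return `False` if $C_\epsilon(\rho)>R$.

Let $N(n,d,R)$ be the least number of copies that suffices.

The gates, the layout and the noise are all unknown. As in [1], the learner has an ideal quantum computer. As in [2], the task has a gap in depth and allows ancillas on the high-complexity side.

## 4 Quantum Learning Algorithm

### 4.1 Removing the noise

A successful swap test on two copies of $\rho$ leaves each in the state $\mathcal P(\rho)=(\rho+\rho^2)/(1+\mathrm{Tr}\rho^2)$ [9]. It succeeds with probability at least $1/2$. Hence one copy of $\omega=\mathcal P^k(\rho)$ costs at most $4^k$ copies of $\rho$ in expectation.

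**Lemma 1.** (i) If $\rho$ is weakly noisy of depth $d\le n^{1/(2D)}$, with noiseless output $\psi$, then $\|\omega-\psi\|_1=O\big((5/6)^k+\sqrt{d^D/n}\big)$.

(ii) For all states $\rho$ and $\sigma$, $\mathrm{Tr}(\omega\sigma)\ge1-\delta$ implies $\mathrm{Tr}(\rho\sigma)\ge(1-2\delta)\|\rho\|$.

The proof is in Appendix B.

### 4.2 Test construction

Choose an integer $K$ with $60\le K\le c_0\log n/\log\log n$, and put
$$r=n^{-1/K},\qquad \Delta=(8d+1)^D,\qquad s=100\Delta K,\qquad w=\big(8ds^2+30(D+1)^2d\big)^D .$$
Then $w=O(K^{2D})$ and $1/r\ge(\log n)^{1/c_0}$. We take $c_0=c_0(d,D)$ small. Each fixed polynomial in $w$ and $\log n$ that occurs below is then at most a prescribed small power of $1/r$. We use this throughout.

**Cores.** Let $h=10(D+1)d$. The *walls* of colour $c\in\{0,\dots,D\}$ are the coordinate values congruent to $2ch$ modulo $2(D+1)h$. The sites whose coordinates are all more than $d$ from these walls form disjoint boxes. These boxes are the *cores* $C_b$ of colour $c$. Cores of one colour have disjoint $d$-neighbourhoods.

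Each of the $D$ coordinates of a site is less than $h$ from the walls of at most one colour. There are $D+1$ colours, so
$$\text{every site } i \text{ has a core containing } \{i\}^{+8(D+1)d}. \tag{1}$$

**Moats.** For $0\le j\le s$, let $I_{b,j}=C_b^{+4dsj}$, and let $B_b=I_{b,s}$. For $j<s$, the $j$-th *moat* is $I_{b,j+1}\setminus I_{b,j}$, and its *interior* is $I_{b,j}$. A moat is *empty* if all its qubits are $0$. We write $\Pi_{b,j}$ for the corresponding projector.

Each region $B_b^{+d}$ has at most $w$ sites. We greedily split each colour into $O(w)$ *classes*, so that these regions are disjoint within a class.

**Frames.** A *frame* for $b$ is a depth-$d$ circuit $V_b$ on $B_b^{+d}$. It is *valid* if, in $V_b^\dagger\omega V_b$, each site of $B_b$ is $1$ with probability at most $r$.

**Cumulants.** Two sites are *linked* if their distance is at most $4d$. Connectedness always refers to these links. We identify bit strings with subsets. For an interior $I$, let $\mathcal X$ consist of the nonempty $x\subseteq I$ that lie in some connected set of at most $s$ sites. The link graph has degree below $\Delta$, so $|\mathcal X|\le w\Delta^{O(s)}$.

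Identify a vector $v$ on $I$ with the polynomial $\sum_x v_xz^x$ in commuting variables that satisfy $z_i^2=0$. The sum $|\cdot|_1$ of the absolute values of the coefficients is a submultiplicative norm. When $v_0\ne0$, define $c_x(v)$ by $\ln(v/v_0)=\sum_{x\neq0}c_x(v)z^x$. Explicitly,
$$c_x(v)=\sum_{\pi\text{ a partition of }x}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{y\in\pi}\frac{v_y}{v_0}.$$

Thus $v_0^w\,c_x(v)=\langle f_x|v^{\otimes w}\rangle$ for explicit vectors $f_x$ of norm at most $w^{2w}$. Put $\Gamma=2^ww^{4w}$. The *cumulant test* acts on $w$ copies and has failure operator $\Gamma^{-1}\sum_{0\ne x\notin\mathcal X}|f_x\rangle\langle f_x|\le 1$. On $v^{\otimes w}$ it fails with probability
$$g(v)=\Gamma^{-1}|v_0|^{2w}\sum_{0\neq x\notin\mathcal X}|c_x(v)|^2. \tag{2}$$

### 4.3 The algorithm

**Algorithm 1.**

1. Replace $\rho$ by $\omega=\mathcal P^k(\rho)$, where $k$ is the least integer with $(5/6)^k\le r^{18}$.
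2. Estimate all radius-$d$ marginals of $\omega$ to error $r/4$. For each core, search all frames whose gates lie in a net of precision a small multiple of $r$. Choose one whose estimated excitation probabilities on $B_b$ are all at most $r/2$. If there is none, return `False`.
3. Run each test below $\lceil10r^{-16}\rceil$ times. Tests (b)–(d) are run separately for each class $\mathcal B$, and (c)–(d) also for each $j<s$. They begin by applying $\bigotimes_{b\in\mathcal B}V_b^\dagger$ to every copy, and they fail if they fail at any $b\in\mathcal B$.
   - (a) Swap-test two whole copies.
   - (b) Measure one copy. Fail at $b$ if none of its moats is empty.
   - (c) Measure $\Pi_{b,j}$ on two copies. If the moat is empty in both, swap-test the interiors.
   - (d) Measure $\Pi_{b,j}$ on $w$ copies. If the moat is empty in all, apply the cumulant test to the interiors.
4. Return `True` if no test failed, and `False` otherwise.

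Three lemmas support the algorithm. They are proved in Appendices C–E.

**Lemma 2 (Empty moats isolate).** Let $\omega$ be the noiseless output of a depth-$d$ circuit, and let $V_b$ be valid. Then each of (b), (c) and (d) fails at $b$ with probability $O(n^{-20})$.

**Lemma 3 (Decoding).** Let $\omega$ be arbitrary. Suppose the frames are valid and each test (c) fails with probability at most $r^{16}$. Then there are unit vectors $v_{b,j}$ on $I_{b,j}$, with $\langle0|v_{b,j}\rangle>0$ and $\||v_{b,j}\rangle-|0\rangle\|=O(r^{1/4})$, such that each projector
$$G_{\mathcal B,j}=\bigotimes_{b\in\mathcal B}\Big(1-\Pi_{b,j}\otimes\big(1-|v_{b,j}\rangle\langle v_{b,j}|\big)\Big)$$
has expectation at least $1-r^{1/2}$ in the rotated state.

Suppose also that $K\le(\log n)^{1/(4D)}$ and that each test (d) fails with probability at most $r^{16}$. Then the vectors can be chosen proportional to
$$\prod_{x\in\mathcal X}(1+c_xz^x),\qquad\text{with}\quad \sum_x|c_x|\le r^{1/4}. \tag{3}$$

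**Lemma 4 (Reconstruction).** Suppose vectors as in Lemma 3 exist, and each test (b) fails with probability at most $r^{16}$. Then $\|\omega-\sigma\|_1=o(1)$ for a state $\sigma$ prepared from $|0^n\rangle$ by $O(Kw)$ layers of disjoint channels, each on a box of at most $w$ sites.

If the vectors have the form (3), then $\sigma\in\mathcal S(R)$ whenever $\log R\ge C_1Kd^D\log d$. Here $C_1\ge1$ depends only on $D$.

## 5 Theoretical Performance Guarantee

**Theorem 1 (Optimal trade-off).** There are $c,C>0$, depending only on $D$, such that for fixed $d\ge4$, large $n$ and $d\le R\le2^{(\log n)^{1/(4D)}}$,
$$n^{\,c/\log R}\ \le\ N(n,d,R)\ \le\ n^{\,Cd^D\log d/\log R}.$$
For every $\delta>0$ there is a constant $R$ for which Task 1 is solved with $n^\delta$ copies in polynomial time.

A *$\xi$-block state* is one prepared from $|0^n\rangle$ by $\xi$ layers of disjoint channels, each on a box of at most $\xi$ sites.

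**Theorem 2 (Trivial phase).** For fixed $d$ there are $\xi=\mathrm{polylog}\,n$ and an algorithm using $\mathrm{polylog}\,n$ copies that, with probability at least $2/3$,

- returns `True` on every weakly noisy state of depth $d$;
- returns `False` if $\mathrm{Tr}(\rho\sigma)<(1-\epsilon)\|\rho\|$ for every $\xi$-block state $\sigma$.

Any such algorithm using $\mathrm{polylog}\,n$ copies must have $\xi=\Omega(\log n/\log\log n)$.

**Theorem 3 (Small gaps).** There is $C=C(D)$ such that, for every integer $t\ge1$ with $(t\log R)^C\le d\le R\le n^{1/(2D)}$,
$$\Omega\big((n/R^D)^{1-1/(t+1)}\big)\ \le\ N(n,d,R)\ \le\ O(nd\log n).$$
The upper bound holds without the condition $(t\log R)^C\le d$.

For example, if $R=\mathrm{poly}(d)$, the exponent of $n$ tends to $1$ as $d$ grows. If $d$ is a large enough power of $\log n$ and $R$ is polylogarithmic, then $N=\tilde\Theta(n)$.

### 5.1 Sample complexity

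We prove the upper bounds here and the lower bounds in Appendix F.

*Copies.* Algorithm 1 uses at most $r^{-17}\le n^{1/3}$ copies of $\omega$. It therefore uses $n^{O(1/K)}$ copies of $\rho$ in expectation, with an absolute constant in the exponent. We stop and return `False` if it exceeds $100$ times this bound.

*Completeness.* By Lemma 1(i), replacing all copies of $\omega$ by $|\psi\rangle=U|0^n\rangle$ changes the acceptance probability by $o(1)$. The gates of $U$ in the forward light cone of $B_b$ form a frame that leaves $B_b$ exactly in $|0\rangle$. Each excitation probability depends on $O(1)$ gates, so rounding to the net keeps it below $r/4$.

When the estimates are accurate, step 2 therefore succeeds, and the chosen frames are valid. By Lemma 2 and a union bound, some test fails with probability $o(1)$. The algorithm accepts with probability at least $0.98-o(1)$.

*Soundness.* Suppose the algorithm accepts with probability greater than $1/3$. A test with failure probability above $r^{16}$ survives all its repetitions with probability at most $e^{-10}$. So there is a choice of valid frames for which every test fails with probability at most $r^{16}$.

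Test (a) gives $\mathrm{Tr}\,\omega^2=1-o(1)$. Lemmas 3 and 4 then give $\sigma$ with $\mathrm{Tr}(\omega\sigma)=1-o(1)$. By Lemma 1(ii), $\mathrm{Tr}(\rho\sigma)\ge(1-\epsilon)\|\rho\|$.

*Theorem 3.* Purify a large constant number of times. The depth-$d$ states have a net of constant accuracy and size $e^{O(nd\log n)}$. Estimate all their overlaps with $\omega$ to error $\epsilon/10$ using Fact 3, and accept if some estimate exceeds $1-\epsilon/3$. Lemma 1 gives correctness.

*Theorem 1.* Take $K=\lfloor\log R/(C_1d^D\log d)\rfloor$. If $K<60$, use the preceding $O(n\log n)$ bound instead.

*Theorem 2.* Take $K=\lfloor c_0\log n/\log\log n\rfloor$ and omit test (d). Both $1/r$ and $Kw$ are then polylogarithmic. ∎

### 5.2 Running time analysis

Each frame search examines $r^{-O(w)}$ circuits. Each cumulant test acts on at most $w^2$ qubits and can be compiled into $2^{O(w^2)}$ gates. The remaining operations are polynomial. The running time is therefore polynomial for constant $K$, and quasipolynomial throughout.

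## 6 Conclusion

At constant depth, certifying low complexity takes far fewer copies than learning the state. The optimal exponent of $n$ is inversely proportional to the logarithm of the certified complexity.

Three questions remain. The exponents in Theorem 1 differ by a factor polynomial in $d$. The certified circuits discard ancillas, and we do not know whether this can be avoided. Finally, completeness covers independent Pauli noise but not an adversarial perturbation of constant size.

## A Comparison with related works

The closest result is the test of Landau and Liu [2, Theorem 5]. It treats noiseless states, has gap $d$ versus $(2D+1)d$, and uses $\tilde O(n^4)$ copies. The tests in [1, 3] have a gap in accuracy instead of depth. We use no theorem of [1]. To our knowledge, no test with $o(n)$ copies was known for general constant-depth states with any constant $R$, nor any lower bound polynomial in $n$.

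Soleimanifar and Wright [10] proved that testing the bond dimension of a matrix product state takes $\Omega(\sqrt n)$ copies. Our lower bounds share their device of spreading a small deviation over many blocks. The recent learners [11, 12] reconstruct the state. The constant-sample protocols of [13] certify high complexity using a known target. The hardness results of [14] concern running time at growing correlation range.

Several tools are borrowed:

- Local inversions come from [15], and erasure by a covering of local resets comes from [2].
- The norm in Appendix E is, up to normalization, that of [16]. We use it in a Dobrushin-type contraction argument.
- Expanding the logarithm of a product expectation follows [17]. Expression (3) is the coupled-cluster or Kirkwood–Thomas ansatz [18].
- Phase states with limited independence come from [19].

## B Proof of Lemma 1

(i) For an error pattern $e$, write the output as $|\psi_e\rangle=UE_e|0^n\rangle$, where $E_e$ is supported within distance $d$ of the faulty sites. Put $\lambda_e=|\langle\psi|\psi_e\rangle|^2$ and $\lambda=\mathbb E\lambda_e\ge(1-p)^{nd}\ge e^{-2a}$.

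If the faults of two patterns $e,f$ are more than $2d$ apart, then $|\langle\psi_e|\psi_f\rangle|^2=\lambda_e\lambda_f$. For independent patterns this gives
$$\|\rho-\lambda\psi\|_2^2=\mathbb E\big[|\langle\psi_e|\psi_f\rangle|^2-\lambda_e\lambda_f\big]\le n(4d+1)^D(pd)^2=:\zeta^2=O(d^D/n).$$
So the eigenvalues of $\rho$ satisfy $\lambda_1\ge\lambda$ and $\lambda_2\le\zeta\le\lambda_1/2$. The top eigenvector $\chi$ satisfies $\|(1-\psi)|\chi\rangle\|\le\zeta/\lambda$.

The map $\mathcal P$ preserves eigenvectors and multiplies $\lambda_i/\lambda_1$ by $(1+\lambda_i)/(1+\lambda_1)$. Hence it multiplies $1/\lambda_1-1$ by at most $(1+\lambda_1/2)/(1+\lambda_1)$. This factor is bounded below one from the start. After $O(1)$ steps we have $\lambda_1\ge1/2$, and the factor is then at most $5/6$.

(ii) The states $\rho$ and $\omega$ share a top eigenvector $\chi$. The hypothesis gives $\|\omega\|\ge1-\delta$, and so $\langle\chi|\sigma|\chi\rangle\ge1-2\delta$. Now use $\rho\ge\|\rho\|\chi$. ∎

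## C Proof of Lemma 2

Expectations are taken in $|\phi\rangle=V_b^\dagger|\psi\rangle$. This state has depth at most $2d$, so unlinked sets are independent. Put $u=r^{1/(4\Delta)}$, so that $u^s=n^{-25}$ and $6wu\le1$.

Let $n_S$ project every site of $S$ onto $|1\rangle$. Any $S\subseteq B_b$ contains at least $|S|/\Delta$ pairwise unlinked sites. Therefore
$$\langle n_S\rangle\le u^{4|S|}. \tag{4}$$

**Test (b).** Failure requires $s$ excited sites, which has probability at most $w^su^{4s}\le u^s$.

**Test (c).** Fix a moat $A$, with projector $\Pi$, interior $I$ and exterior $E$. Let $P$ and $Q$ be projectors on $I$ and $E$. Expanding $\Pi=\prod_{i\in A}(1-n_i)$ gives
$$\langle PQ\Pi\rangle\langle\Pi\rangle-\langle P\Pi\rangle\langle Q\Pi\rangle=\sum_{S,T\subseteq A}(-1)^{|S|+|T|}\big(\langle PQn_S\rangle\langle n_T\rangle-\langle Pn_S\rangle\langle Qn_T\rangle\big).$$

Suppose $|S|+|T|<s$. The distance from $I$ to $E$ exceeds $4ds$, so no chain of links through $S\cup T$ joins them. Let $Z$ be the part of $S\cup T$ that is joined to $E$. Exchange $S\cap Z$ with $T\cap Z$ to obtain $(S',T')$. Independence gives
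$$\langle PQn_S\rangle\langle n_T\rangle=\langle Pn_{S'}\rangle\langle Qn_{T'}\rangle .$$
The exchange is an involution that preserves $|S|+|T|$, so all these terms cancel. By (4), the remaining terms total at most $\sum_{k\ge s}(2wu^4)^k\le u^{3s}$.

Since $\langle\Pi\rangle\ge1/2$, the covariance of $P$ and $Q$ in the normalized pure state $\Pi|\phi\rangle$ is at most $4u^{3s}$. Choose $P$ and $Q$ to project onto matching sets of Schmidt vectors. Every subset sum $q$ of the Schmidt weights then satisfies $q(1-q)\le4u^{3s}$.

If all weights were at most $1/2$, some subset sum would lie in $[1/4,3/4]$. So the largest weight exceeds $1/2$, and hence is at least $1-8u^{3s}$. The conditional state $\tau$ of the interior therefore fails the swap test with probability $O(u^{3s})$.

**Test (d).** Let $|v\rangle$ be the normalization of $\tau|0\rangle$. Because $\langle0|\tau|0\rangle\ge1/2$, we have $\|\tau-|v\rangle\langle v|\|_1=O(u^{3s})$. As a polynomial, $v$ is proportional to $F(1)$, where
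$$F(t)=\Big\langle\prod_{i\in I\cup A}(1+tO_i)\Big\rangle,\qquad O_i=-n_i+z_i|0\rangle\langle1|_i,$$
and $z_i=0$ on $A$.

Since $O_i=O_in_i$, (4) gives $|\langle\prod_{i\in S}O_i\rangle|_1\le(2u^2)^{|S|}$. For $|t|\le1/u$ it follows that
$$|F(t)-1|_1\le(1+2u)^w-1<1/2 .$$
Thus $|\ln F(t)|_1\le1$ on that disc. By Cauchy's estimate, the coefficient of $t^k$ in $\ln F$ has norm at most $u^k$.

This coefficient involves only monomials $z^x$ with $x$ inside a connected set of at most $k$ sites. To see this, give each site its own variable $t_i$. The coefficient of a monomial with support $S$ is unchanged on setting $t_i=0$ outside $S$. If $S$ is disconnected, $F$ then factorizes, so its logarithm contains no such monomial.

Hence $\sum_{0\ne x\notin\mathcal X}|c_x(v)|\le\sum_{k>s}u^k\le u^s$. By (2), the test fails with probability at most $u^{2s}+O(wu^{3s})$. ∎

## D Proof of Lemma 3

Fix a class and an index $j$, and work in the rotated state. We drop $j$ from the notation and put $\eta=r^{16}$.

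**Step 1: product vectors on subsets.** Let $F$ be the random set of cores whose moat is empty, and let $\omega_F$ be the state given $F$. Each core lies in $F$ with probability at least $1-wr\ge1/2$. Let $e(F,F')$ be the failure probability of test (c) given the two outcomes. Then $\mathbb Ee\le\eta$.

Let $\tau$ and $\tau'$ be the marginals of $\omega_F$ and $\omega_{F'}$ on the interiors indexed by $F\cap F'$. Passing all the swap tests implies passing the joint swap test, so $\mathrm{Tr}(\tau\tau')\ge1-2e$. Both states are therefore within trace distance $O(\sqrt e)$ of the top eigenvector of $\tau$.

That vector fails the product test with probability $O(\sqrt e)$. By Fact 1, $\tau$ is within trace distance $O(e^{1/4})$ of a pure product state $\bigotimes_{b\in F\cap F'}y_b$.

**Step 2: one vector for each core.** Fix $F,F'$ and take a fresh copy, with outcome $F''$. Swap tests between this copy and the states $y_b$, for $b\in F\cap F'\cap F''$, fail with probability at most $e(F'',F)+O(e(F,F')^{1/4})$. Their acceptance operator on the fresh copy satisfies
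$$\bigotimes_b\frac{1+y_b}2\le\frac12\Big(1+\bigotimes_by_b\Big).$$
Let $H(F,F')$ be the probability that, in a fresh copy, some $b\in F\cap F'$ has an empty moat and an interior orthogonal to $y_b$. The last two bounds give $\mathbb EH=O(\eta^{1/4})$.

Draw $\lceil4\ln(4n)\rceil$ independent pairs $(F,F')$. With probability at least $3/4$, their intersections cover the class. With probability at least $1/2$, the sum of their values $H$ is at most twice its mean. Fix pairs with both properties, and let $v_b$ be the vector $y_b$ from the first pair covering $b$. By a union bound, the resulting projector $G$ fails with probability $O(\eta^{1/4}\log n)\le r^2$.

A moat and its interior are both empty with probability at least $1-wr$. The triangle inequality in a purification gives
$$\sqrt{1-wr}\;\big\|(1-|v_b\rangle\langle v_b|)|0\rangle\big\|\le r+\sqrt{wr}.$$
Choose the phase so that $\langle0|v_b\rangle>0$. Then $\||v_b\rangle-|0\rangle\|\le r^{1/3}$. This proves the first assertion.

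**Step 3: truncation.** When $K\le(\log n)^{1/(4D)}$, we have $w\log w=o(\log n/K)$. Hence $2^w\le\Gamma\le r^{-1/10}$.

Project each of the $w$ copies in test (d) onto $G$ and renormalize. This changes probabilities by $O(wr)$. Now every interior with an empty moat is exactly $v_b$. Given the set $F^*$ of cores whose moat is empty in all copies, the test passes with probability $\prod_{b\in F^*}(1-g(v_b))$.

Each core lies in $F^*$ with probability at least $1/2$. By concavity of $1-e^{-x}$, the test fails with probability at least $\frac12\big(1-e^{-\sum_bg(v_b)}\big)$. Therefore $\sum_bg(v_b)=O(wr)$. Since $|\langle0|v_b\rangle|^{2w}\ge1/2$, (2) gives
$$\sum_b\ \sum_{0\ne x\notin\mathcal X}|c_x(v_b)|^2=O(w\Gamma r).$$

Also $|v_b/\langle0|v_b\rangle-1|_1\le2^{w/2+1}r^{1/3}$, which implies $\sum_x|c_x(v_b)|\le r^{1/4}$. Let $v_b'$ be the normalization of $\exp\sum_{x\in\mathcal X}c_x(v_b)z^x$. It has the form (3), and it is $O(r^{1/4})$-close to $|0\rangle$.

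The exponential is Lipschitz on the unit ball of $|\cdot|_1$. With the Cauchy–Schwarz inequality, this gives
$$\sum_b\big\||v_b\rangle-|v_b'\rangle\big\|^2=O(2^ww\Gamma r)=O(r^{0.7}).$$
A state in the range of $G$ therefore fails the projector built from the $v'_b$ with probability $O(r^{0.7})$. The actual state is $O(r)$-close to such a state, so it fails with probability at most $r^{1/2}$. ∎

## E Proof of Lemma 4

**The channels.** Let $P_{b,j}$ project onto the event that moat $j$ is the outermost empty moat of $b$. This projector acts outside $I_{b,j}$. Let $P_{b,*}$ project onto the event that no moat is empty. These projectors are orthogonal and sum to the identity.

Let $Y_{b,j}$ be the plane rotation taking $|0\rangle$ to $|v_{b,j}\rangle$. Then
$$W_b=P_{b,*}+\sum_jP_{b,j}\otimes Y_{b,j}$$
is unitary, and $\|W_b-1\|=O(r^{1/4})$.

Define the channel $\Phi_b$ as follows: apply $(V_bW_b)^\dagger$, reset $C_b$ to $|0\rangle$, and apply $V_bW_b$. A *sweep* $\Phi$ applies all the $\Phi_b$, colour by colour and class by class. It has $O(w)$ layers.

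**The state is nearly fixed.** In the rotated frame, $\Phi_b$ fixes every state supported on
$$Q_b=\sum_jP_{b,j}\otimes|v_{b,j}\rangle\langle v_{b,j}|,$$
because $W_b^\dagger$ leaves the core of such a state in $|0\rangle$.

The complement of $Q_b$ is the orthogonal sum of $P_{b,*}$ and the projectors $P_{b,j}\otimes(1-|v_{b,j}\rangle\langle v_{b,j}|)$. Also $P_{b,j}\le\Pi_{b,j}$. By a union bound for commuting projectors, $\bigotimes_{b\in\mathcal B}Q_b$ fails with probability at most $r^{16}+sr^{1/2}$. Applying the gentle measurement lemma to each class gives
$$\|\Phi(\omega)-\omega\|_1\le\mathrm{poly}(w)\,r^{1/4}. \tag{5}$$

**A sweep contracts.** For traceless Hermitian $X$, define
$$\|X\|_W=\inf\Big\{\sum_i\|X_i\|_1:\ X=\sum_iX_i,\ \ X_i=X_i^\dagger,\ \ \mathrm{Tr}_iX_i=0\Big\}\ \ge\ \|X\|_1 .$$
If $\mathrm{Tr}_SX=0$, then resetting the sites of $S$ one at a time and telescoping gives
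$$\|X\|_W\le2|S|\,\|X\|_1. \tag{6}$$

Fix a site $i$ and $X$ with $\mathrm{Tr}_iX=0$. The forward light cone of $i$ in one sweep contains $\mathrm{poly}(w)$ channels and sites. All other channels can be applied first, and they do not touch $i$. So $\Phi(X)=\Phi_{\rm cone}(X')$, where $\mathrm{Tr}_iX'=0$ and $\|X'\|_1\le\|X\|_1$.

Let $\Phi^0_{\rm cone}$ be the same composition with every $W_b$ replaced by the identity. We claim that $\Phi^0_{\rm cone}(X')=0$.

With $W_b=1$, the gates of $V_b$ outside the forward light cone of $C_b$ cancel. The remaining gates lie in the sets $C_b^{+d}$, which are disjoint within a colour. Each colour therefore acts as a depth-$d$ circuit, then resets, then another depth-$d$ circuit.

Track a set $T$ over which the partial trace of the operator vanishes, starting from $\{i\}$. A gate that meets $T$ adds its sites, and a reset removes its sites. The set $T$ stays inside the light cone and spreads by at most $2d$ per colour.

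Take any site, and take the core $C_b$ that (1) provides for it. If $\Phi_b$ is in the cone, then $T$ avoids $C_b$ just after the reset. If it is not, then $T$ avoids $C_b$ when that colour begins. In either case $T$ spreads by at most $2(D+1)d$ afterwards, so it does not reach the chosen site. Thus $T$ ends empty, which proves the claim.

Restoring the $W_b$ one at a time gives $\|\Phi(X)\|_1\le\mathrm{poly}(w)\,r^{1/4}\|X\|_1$. The partial trace of $\Phi(X)$ over the cone vanishes, so (6) gives $\|\Phi(X)\|_W\le r^{1/8}\|X\|_1$. By linearity, $\Phi$ contracts $\|\cdot\|_W$ by the factor $r^{1/8}$.

Set $\sigma=\Phi^{16K}(|0^n\rangle\langle0^n|)$. From (5) and (6),
$$\|\omega-\sigma\|_1\le16K\,\mathrm{poly}(w)\,r^{1/4}+4n\,r^{2K}=o(1).$$

**Gate count.** Suppose $v$ has the form (3). The rotation $Y$ is the product of the reflections about $|0\rangle$ and about $|y\rangle\propto|0\rangle+|v\rangle$. It suffices to prepare $|y\rangle$ with clean ancillas.

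Multiplication by $z^x$ is the contraction $\bigotimes_{i\in x}|1\rangle\langle0|_i$, which is a block of a unitary with $\mathrm{poly}(w)$ gates. The standard linear-combination circuit implements each factor of (3) with normalization $1+|c_x|$. One further combination prepares $|0\rangle+|v\rangle$ with total normalization at most $3$.

The success amplitude is therefore at least $1/3$. Exact amplitude amplification for a known amplitude [20] prepares $|y\rangle$ with $O(1)$ uses of this circuit and its inverse.

To implement $W_b$, compute $j$ coherently, apply $Y_{b,j}$, and uncompute $j$. A reset is a swap with fresh ancillas. Routing within a box has polynomial overhead. The depth and the number of ancillas per site are thus at most
$$\mathrm{poly}(w,|\mathcal X|)=2^{O(Kd^D\log d)}. \qquad ∎$$

## F Proof of the sample complexity lower bounds

### F.1 Hard blocks

A *block* is a segment of $k$ sites along a lattice line. Let $|\beta\rangle$ and $|e_x\rangle$, for $x\in\{0,1\}^\ell$, be orthonormal vectors on the block, and let $0<\kappa\le1/2$. For a sign function $f$, define
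$$|\psi_f\rangle=\sqrt{1-\kappa}\,|\beta\rangle+\sqrt{\kappa2^{-\ell}}\sum_xf(x)|e_x\rangle. \tag{7}$$
Call $f$ *hard* if every $\sigma\in\mathcal S(R)$ has fidelity at most $1-\kappa/16$ with $\psi_f$ on the block.

**Lemma 5.** There is $C=C(D)$ such that, if $2^\ell\ge(kR)^C$, at least $9/10$ of all $f$ are hard.

*Proof.* Suppose a marginal $\tau$ has larger fidelity with $\psi_f$. Then $\|\tau-\psi_f\|_2^2<\kappa/8$. The entry $\langle e_x|\psi_f|\beta\rangle$ has sign $f(x)$ and square at least $\kappa2^{-\ell-1}$. So the sign of $\mathrm{Re}\langle e_x|\tau|\beta\rangle$ differs from $f(x)$ for fewer than a quarter of all $x$.

The marginal depends on at most $P=R(R+1)(k+2R)^D$ gates, arranged in one of $P^{O(P)}$ layouts. For each layout, these real parts are polynomials of degree at most $2P$ in $32P$ real variables. By Fact 2, there are $2^{O(P\ell)}$ sign patterns in total.

By Hoeffding's inequality, each pattern is this close to at most an $\exp(-2^\ell/8)$ fraction of all $f$. A union bound finishes the proof. ∎

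Place $m=\Omega(n/(k+R)^D)$ blocks at pairwise distance greater than $2R$, and put all other qubits in $|0\rangle$. Set $\kappa=\mu/m$, where $\mu=64\ln\frac1{1-\epsilon}$. Give each block an independent uniform $f$.

With probability $1-o(1)$, at least half the blocks are hard. The blocks are independent in any $\sigma\in\mathcal S(R)$, so the overlap of $\sigma$ with the whole state is then at most $e^{-\mu/32}<1-\epsilon$. This is our `False` ensemble.

Below we construct two `True` ensembles. In each case, the averaged $N$-copy states of the `True` and `False` ensembles have equal matrix entries between *good* basis configurations. If the remaining configurations have probability $\gamma$, the two states are at trace distance $O(\sqrt\gamma)$. Solving Task 1 therefore requires $\gamma=\Omega(1)$.

### F.2 Theorems 1 and 2

A block consists of $\ell$ cells. Each cell has an occupation qubit and a type qubit, and cell $i$ is prepared in
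$$\sqrt{1-q}\,|00\rangle+\sqrt{q/2}\,\big(e^{\mathrm i\theta_{i,0}}|10\rangle+e^{\mathrm i\theta_{i,1}}|11\rangle\big),\qquad q=\kappa^{1/\ell}.$$
A further phase $e^{\mathrm i\varphi_i}$ is applied when cells $i$ and $i+1$ are both occupied. All angles are independent and uniform.

This circuit has depth $4$. Prepare the cells with alternating orientation, apply the phases for odd $i$, swap the two qubits of each cell, and apply the phases for even $i$. This is the `True` ensemble.

Call a block *full* if all its cells are occupied. The block state has the form (7) with $f\equiv1$, where $|e_x\rangle$ is the full configuration with types $x$, including its phase. The `False` ensemble uses the same angles and a random $f$. Lemma 5 applies with $k=2\ell$ and $\ell=\Theta(\log R)$.

Call an $N$-copy configuration good if, whenever a block is full in one copy, it is unoccupied in all the others. Then
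$$\gamma\le m\cdot Nq^\ell\cdot N\ell q=\mu N^2\ell q .$$

Averaging over the angles kills a matrix entry unless its row and column agree on two kinds of count:

- for each cell and type, the number of copies in which the cell is occupied with that type;
- for each adjacent pair of cells, the number of copies in which both are occupied.

Suppose a good row has a full block with types $x$. In any column that gives a nonzero entry, each cell of that block is occupied in exactly one copy, with the type prescribed by $x$. Adjacent cells are occupied in the same copy. So the column also has exactly one full copy of the block, with types $x$, and the two factors $f(x)$ cancel. The same argument applies with row and column exchanged.

The ensembles therefore agree on good entries. For $R\le n^{1/(4D)}$ we have $\kappa\le n^{-1/2}$, and hence
$$N=\Omega\big((\ell q)^{-1/2}\big)=\Omega\big(n^{1/(4\ell)}/\sqrt\ell\big),\qquad \ell=\Theta(\log R). \tag{8}$$
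In the range of Theorem 1, this is at least $n^{c/\log R}$.

Dilating and compiling each channel shows that every $\xi$-block state lies in $\mathcal S(2^{O(\xi)})$. If $\xi=o(\log n/\log\log n)$, then (8) exceeds every power of $\log n$. This proves the last assertion of Theorem 2. ∎

### F.3 Theorem 3

Take $|\beta\rangle=|0\rangle|+\rangle^{\otimes\ell}$ and $|e_x\rangle=|1\rangle|x\rangle$, together with workspace in $|0\rangle$. Call the first qubit the flag.

In the `True` ensemble, each block has an independent random polynomial of degree less than $2t$ over $\mathbb F_{2^\ell}$. The sign $f(x)$ is given by the first bit of its value at $x$. These signs are $2t$-wise independent.

Reversible evaluation, a phase controlled by the flag, and uncomputation prepare (7) on $k=(t\ell)^{O(1)}$ sites in depth $(t\ell)^{O(1)}$. Since $t\le R$, Lemma 5 applies with $\ell=\Theta(\log R)$. The hypothesis of the theorem makes both $k$ and this depth at most $d$. In particular, $m=\Omega(n/R^D)$.

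Call a configuration good if, in every block, at most $t$ copies have the flag raised. A good entry involves at most $2t$ values of each $f$, so it is the same in both ensembles. Finally, $\gamma\le m(N\kappa)^{t+1}$. The requirement $\gamma=\Omega(1)$ gives $N=\Omega\big(m^{1-1/(t+1)}\big)$. ∎
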